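# On the Egalitarian Price of Envy-Freeness in Stochastic Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the max-min expected utility is lost when a lottery over allocations of indivisible goods must be ex ante envy-free. For $n$ agents with monotone utilities who assign the same value to the set of all goods, we prove that the worst-case loss is a factor of $\Theta(n^{1/3})$. The lower bound holds for additive utilities. The upper bound comes from a polynomial-time algorithm that makes any explicitly given lottery exactly envy-free by reselling its bundles in a Fisher market. Under the same assumptions, we determine the order of the loss for every fixed power mean between egalitarian and utilitarian welfare. We also give tight egalitarian bounds for agents with unequal total values, for approximate envy-freeness, and for cake cutting with disconnected pieces.

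## Introduction

Max-min fairness and envy-freeness express different ideas of what a fair allocation is. The first protects the agent who is worst off, and the second requires that nobody prefers the share of another agent. With indivisible goods, both become more useful when the allocation may be drawn by lottery and agents compare expected utilities.

Kawase and Sumita (2020) studied two problems in this setting. MaxESW asks for a stochastic allocation that maximizes the *egalitarian social welfare* (ESW), which is the minimum expected utility. The envy-free MaxESW asks for the same among ex ante envy-free stochastic allocations. They observed that the two optimal values coincide for identical agents, and that giving all goods to a random agent is envy-free and loses a factor of at most $n$.

The goal of this paper is to determine how far apart the two optimal values can be. Without any assumption, the factor $n$ is tight for an uninformative reason. Suppose that a single good is worth $1$ to one agent and a huge amount to all the others. The max-min lottery almost always gives it to the first agent, whereas envy-freeness forces equal probabilities. This gap reflects only the units in which utilities are measured. As is customary for the price of fairness, we therefore concentrate on *scaled* markets, where every agent values the set of all goods at $1$. We return to unequal units later.

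### Related Work

The price of fairness was introduced by Bertsimas, Farias, and Trichakis (2011) and Caragiannis et al. (2012). By their results, the utilitarian price of envy-freeness is $\Theta(\sqrt n)$ for divisible goods with scaled additive utilities. For a cake divided into connected pieces, Arunachaleswaran et al. (2019) proved an $O(n^{\rho/(1+\rho)})$ bound for the power mean with fixed exponent $\rho\in(0,1]$.

The closest results on egalitarian welfare are linear in $n$. Aumann and Dombb (2015) showed that the egalitarian price of envy-freeness is $n/2$ for connected pieces of a cake, leaving the case of disconnected pieces open. For deterministic allocations of indivisible goods, Celine, Dzulfikar, and Koswara (2023) showed that the egalitarian price of envy-freeness up to one good is $\Theta(n)$. Caragiannis, Kanellopoulos, and Kyropoulou (2021) studied the price of the stronger *interim* envy-freeness of lotteries. For ex ante envy-freeness, we know of no earlier $o(n)$ bound on the egalitarian price, even for additive utilities.

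Our algorithm combines several known ideas. Market equilibria with equal budgets are envy-free (Varian 1974), and Hylland and Zeckhauser (1979) applied markets to probability shares. Cole and Tao (2021) reassigned bundles to obtain envy-free and Pareto optimal lotteries for general utilities. Feldman, Gravin, and Lucier (2016) priced whole bundles formed from a reference allocation. The new part of our analysis is an inequality between the moments of the equilibrium prices, together with markets showing that its consequences are tight.

### Our Results

All upper bounds below hold for arbitrary monotone utilities, and all lower bounds hold for additive ones. Markets are scaled except in item 4.

1. The worst-case ratio between the optimal values of MaxESW and the envy-free MaxESW lies between $n^{1/3}/3-1$ and $4n^{1/3}$ (Corollary 1 and Theorem 2). The upper bound is algorithmic (Corollary 2).
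2. For every fixed $\tau\in(0,1]$, we determine the order of the envy-free ESW that can be guaranteed when the unconstrained optimum is at least $n^{-\tau}$ (Theorems 1 and 3).
3. For the power mean with fixed exponent $\rho$, the ratio is $\Theta(n^{|\rho|/(1+3|\rho|)})$ if $\rho\le0$ and $\Theta(n^{\rho/(1+\rho)})$ if $0\le\rho\le1$ (Theorem 4).
4. If total values differ by a factor of at most $R$, the egalitarian ratio is $\Theta(\min\{Rn^{1/3},\sqrt{Rn},n\})$ (Theorem 5).
5. If envy up to a factor $\gamma\ge1$ is allowed, it is $\Theta(\max\{1,(n/\gamma^2)^{1/3}\})$ (Theorem 6).

The order $n^{1/3}$ persists when all goods must be allocated, and for cake cutting with disconnected pieces (Corollaries 3 and 4).

## Preliminaries

A *market* consists of agents $N=\{1,\dots,n\}$ with $n\ge2$, a finite set $E$ of goods, and monotone utility functions $u_i\colon2^E\to\mathbb R_+$ with $u_i(\emptyset)=0$ and $u_i(E)>0$. It is *scaled* if $u_i(E)=1$ for all $i$. In statements about running time, utilities are rational and given by value oracles.

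An *allocation* $\mathbf X=(X_1,\dots,X_n)$ is a list of disjoint subsets of $E$. A *stochastic allocation* $p$ is a distribution over allocations, represented by listing its support and probabilities. We write
$$U_i(p)=\mathbb E_{\mathbf X\sim p}[u_i(X_i)],\qquad \mathrm{ESW}(p)=\min_{i\in N}U_i(p).$$
For $\gamma\ge1$, we call $p$ *$\gamma$-envy-free* if $\mathbb E_{\mathbf X\sim p}[u_i(X_j)]\le\gamma U_i(p)$ for all $i,j\in N$, and *envy-free* if this holds for $\gamma=1$. Multiplying a utility function by a positive constant does not affect these properties.

Let $\mathrm{OPT}$ be the maximum ESW of a stochastic allocation, and let $\mathrm{OPT}_{\rm EF}$ be the maximum among envy-free ones. The *egalitarian price of envy-freeness* of a class of $n$-agent markets is the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\rm EF}$ over the class. Prices for other welfare functions and for $\gamma$-envy-freeness are defined in the same way.

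### Fisher Markets

A linear Fisher market has divisible items in unit supply and buyers with positive budgets and nonnegative additive values. We assume that each buyer values some item and each item is valued by some buyer. An *equilibrium* consists of positive prices and purchases such that every item is sold out, every budget is spent, and each buyer purchases only items that maximize her value per unit of money. An equilibrium exists (Eisenberg and Gale 1959). For rational data, a rational equilibrium can be computed in polynomial time (Devanur et al. 2008).

For additive utilities, the standard way to obtain envy-freeness is to sell the goods to the agents with equal budgets. This can lose a linear factor.

**Example 1.** For each $j<n$, agent $j$ values a good $g_j$ at $2/3$ and a good $g'_j$ at $1/3$. Agent $n$ values each $g_j$ at $1/(n-1)$. All other values are zero. Giving $g'_j$ to agent $j$ and the rest to agent $n$ has ESW $1/3$. With unit budgets, the equilibrium prices of $g_j$ and $g'_j$ are $\frac{2n}{3(n-1)}$ and $\frac{n}{3(n-1)}$, so agent $n$ obtains only $3/(2n)$.

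## Market-based Algorithm

In this section, we convert an arbitrary stochastic allocation $p$ in a scaled market into an envy-free one. Instead of individual goods, we sell $n+1$ items. Item $j\in N$ is the random bundle that agent $j$ receives under $p$, and item $0$ is the entire set $E$. An auxiliary buyer keeps the bundles from becoming too cheap.

---

**Algorithm 1:** Envy-free conversion of $p$

1. Set $v_{i0}=1$ and $v_{ij}=\mathbb E_{\mathbf X\sim p}[u_i(X_j)]$ for $i,j\in N$.
2. Form a Fisher market on items $0,\dots,n$. Agent $i$ has budget $1$ and values $v_{ij}$. An auxiliary buyer has budget $n$, value $0$ for item $0$, and value $1$ for every other item.
3. Compute an equilibrium. Let $\pi_j$ be the price of item $j$, and let $x_{ij}$ be the amount of it that agent $i$ buys.
4. Find a distribution over partial matchings between agents and items $1,\dots,n$ that matches $i$ to $j$ with probability $x_{ij}$.
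5. **Return** the following stochastic allocation $q$.
   - With probability $1/2$, give $E$ to one agent, choosing $i$ with probability $x_{i0}$.
   - With probability $1/2$, independently draw $\mathbf X\sim p$ and a matching, and give $X_j$ to the agent matched to $j$, if any.

---

The cost of one unit of utility to agent $i$ is
$$c_i=\min\{\pi_j/v_{ij}: 0\le j\le n,\ v_{ij}>0\}.$$
By the equilibrium conditions,
$$v_{ij}c_i\le\pi_j,\quad\text{with equality whenever }x_{ij}>0.\tag{1}$$

**Lemma 1.** All prices are at least $1$. For every $i\in N$,
$$c_i\le\pi_0\le n\qquad\text{and}\qquad U_i(p)\,c_i\le\pi_i.\tag{2}$$
Moreover, for every real $a\ge0$,
$$\sum_{j=0}^n\pi_j^{a+1}\le2\sum_{i\in N}c_i^a.\tag{3}$$

*Proof.* Let $\mu=\min_{j\in N}\pi_j$. The auxiliary buyer purchases only items in $N$ of price $\mu$. She obtains $n/\mu$ units out of the $n$ available, so $\mu\ge1$. Only agents buy item $0$, so $\pi_0\le n$.

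Suppose that $\pi_0<\mu$. Since $v_{ij}\le1=v_{i0}$, all agents then buy only item $0$. Hence $\pi_0=n$ and $\sum_{j\in N}\pi_j=n$, which gives $\mu\le1\le\pi_0$, a contradiction. Thus every price is at least $\mu$. As $v_{ij}\le1$, we also have $c_i\ge\mu$ for all $i$. The remaining inequalities in (2) are (1) with $j=0$ and $j=i$.

To prove (3), give each unit of money spent on item $j$ the weight $\pi_j^a$. The total weight is the left-hand side of (3). If agent $i$ buys item $j$, then $\pi_j=v_{ij}c_i\le c_i$, so her money has weight at most $c_i^a$. The money of the auxiliary buyer has weight $n\mu^a\le\sum_i c_i^a$. $\square$

**Lemma 2.** Algorithm 1 runs in polynomial time. Its output $q$ is envy-free and satisfies $U_i(q)=1/(2c_i)$ for all $i\in N$.

*Proof.* The matrix $(x_{ij})_{i,j\in N}$ has column sums at most $1$ because supplies are $1$. Its row sums are at most $1$ because budgets are $1$ and prices are at least $1$. By the Birkhoff–von Neumann theorem for substochastic matrices, it can be decomposed in polynomial time into $O(n^2)$ partial matchings. We also have $\sum_i x_{i0}=1$. Hence $q$ is well defined, and its support has size $O(n^2|\mathrm{supp}(p)|)$.

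For $i,k\in N$, inequality (1) gives
$$\mathbb E_{\mathbf Y\sim q}[u_i(Y_k)]=\frac12\sum_{j=0}^nv_{ij}x_{kj}\le\frac1{2c_i}\sum_{j=0}^n\pi_jx_{kj}=\frac1{2c_i},$$
with equality when $k=i$. $\square$

The idea of the next proof is as follows. An agent who did well under $p$ does badly under $q$ only if her old bundle is expensive. An expensive bundle has many buyers, and their own costs are high too. Their old bundles then need still more buyers, and this growth is limited by $n$.

**Theorem 1.** Let $p$ be a stochastic allocation in a scaled market with $\mathrm{ESW}(p)\ge t>0$. Algorithm 1 returns an envy-free $q$ such that, for every integer $d\ge1$,
$$\mathrm{ESW}(q)\ge\tfrac14\,t^{(d-1)/2}\,n^{-1/d}.$$

*Proof.* Let $M_a=\sum_{i\in N}c_i^a$. By (2) and (3),
$$t^{a+1}M_{a+1}\le\sum_{i\in N}\pi_i^{a+1}\le2M_a.$$
Starting from $M_0=n$, we obtain $M_{d-1}\le2^{d-1}n\,t^{-d(d-1)/2}$. Applying (3) once more yields
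$$\pi_0^d\le2M_{d-1}\le2^dn\,t^{-d(d-1)/2}.$$
The claim follows because $U_i(q)=1/(2c_i)\ge1/(2\pi_0)$ for all $i$. $\square$

The bound is linear in $t$ when $d=3$.

**Corollary 1.** Every scaled market satisfies $\mathrm{OPT}\le4n^{1/3}\,\mathrm{OPT}_{\rm EF}$.

Kawase and Sumita (2020, Corollaries 2 and 3) solve MaxESW in polynomial time for gross-substitutes utilities and approximate it within $1-1/e$ for submodular utilities. We can apply Algorithm 1 to their output.

**Corollary 2.** On scaled markets, a polynomial-time $\alpha$-approximation for MaxESW yields a polynomial-time $\alpha/(4n^{1/3})$-approximation for the envy-free MaxESW. The guarantee holds even relative to $\mathrm{OPT}$. One may take $\alpha=1$ for gross-substitutes utilities and $\alpha=1-1/e$ for submodular utilities.

## Lower Bounds

In this section, we show that the growth described above can actually occur, even if utilities are additive and every agent values at most two goods.

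Let $m_1,\dots,m_d$ be positive integers and let $h_1,\dots,h_d\in(0,1/2]$. Take a rooted tree with levels $0,\dots,d$ in which each node at level $k-1$ has $m_k$ children. The *tree market* has a good at every node and an agent at every node other than the root. An agent at level $k$ has additive value $h_k$ for the good at her own node, $1-h_k$ for the good at its parent, and $0$ for all other goods.

If the tree has fewer than $n$ agents, we pad the market with agents who each value only a new private good, at $1$. The market is scaled. The *identity allocation* gives every agent her own good and has ESW $\min_kh_k$.

**Lemma 3.** Let $A_k$ be the average expected utility of the agents at level $k$ under a $\gamma$-envy-free stochastic allocation. Then
$$A_d\le\frac1{m_d}+h_d,\qquad A_k\le\frac1{m_k}+\frac{\gamma h_k}{1-h_{k+1}}A_{k+1}\quad(1\le k<d).$$
This holds whatever the utilities of the agents outside the tree are.

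*Proof.* At level $k$, each parent good is shared by $m_k$ siblings, so parent goods contribute at most $1/m_k$ to $A_k$. Let $y_i$ be the probability that agent $i$ receives her own good. Own goods contribute $h_k$ times the average of $y_i$ over level $k$. This proves the first inequality.

If $k<d$ and $j$ is a child of $i$, then $j$ values the bundle of $i$ at no less than $(1-h_{k+1})y_i$ in expectation. Hence $(1-h_{k+1})y_i\le\gamma U_j$. Averaging over all $j$ at level $k+1$ proves the second inequality. $\square$

**Theorem 2.** For every $n$, some scaled additive market satisfies $\mathrm{OPT}/\mathrm{OPT}_{\rm EF}\ge n^{1/3}/3-1$.

*Proof.* We may assume $n\ge27$. Let $L=\lfloor n^{1/3}\rfloor-1\ge2$, and take $d=2$, $m_1=L^2$, $m_2=L$, and $h_1=h_2=1/L$. The tree has $L^2(L+1)\le n$ agents, and $\mathrm{OPT}\ge1/L$. Under any envy-free stochastic allocation, Lemma 3 gives $A_2\le2/L$ and
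$$A_1\le\frac1{L^2}+\frac2{L(L-1)}\le\frac3{L(L-1)}.$$
The ESW is at most $A_1$, so the ratio is at least $(L-1)/3\ge n^{1/3}/3-1$. $\square$

Deeper trees show that Theorem 1 is tight for the other values of $d$ as well.

**Theorem 3.** Fix $\tau\in(0,1]$ and an integer $d\ge2$ with $\frac2{d(d+1)}\le\tau\le\frac2{d(d-1)}$. The infimum of $\mathrm{OPT}_{\rm EF}$ over scaled markets with $\mathrm{OPT}\ge n^{-\tau}$ is
$$\Theta\bigl(n^{-(d-1)\tau/2-1/d}\bigr),$$
with constants depending on $\tau$. The same holds for scaled additive markets.

*Proof.* Put $t=n^{-\tau}$ and $s=t^{(d-1)/2}n^{-1/d}$. Theorem 1 gives $\mathrm{OPT}_{\rm EF}\ge s/4$.

For the other direction, the choice of $d$ implies $t^d\le s\le t^{d-1}$. Let $n$ be large enough that $t\le1/2$ and $ds\le1$. Take $h_k=t$ for all $k$, $m_1=\lfloor1/(ds)\rfloor$, and $m_k=\lfloor t^{k-1}/s\rfloor$ for $2\le k\le d$. These integers are positive, and the number of agents in the tree is at most
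$$d\prod_{k=1}^dm_k\le t^{d(d-1)/2}s^{-d}=n.$$
We have $\mathrm{OPT}\ge t$, while Lemma 3 gives
$$\mathrm{OPT}_{\rm EF}\le\sum_{k=1}^d\frac{(2t)^{k-1}}{m_k}+2^{d-1}t^d\le\Bigl(2d+\sum_{k=2}^d2^k+2^{d-1}\Bigr)s.\qquad\square$$

In particular, the loss of $n^{1/3}$ occurs throughout the range $1/6\le\tau\le1/3$.

## Extensions

### Power Means

For $z\in\mathbb R_+^n$ and real $\rho\ne0$, write $\|z\|_\rho=(\frac1n\sum_iz_i^\rho)^{1/\rho}$. This is taken to be $0$ if $\rho<0$ and some $z_i=0$. The limits $\rho=0$ and $\rho=-\infty$ are the geometric mean and the minimum. The $\rho$-mean welfare is $W_\rho(p)=\|(U_i(p))_{i\in N}\|_\rho$. Define
$$\kappa(\rho)=\frac{|\rho|}{1+3|\rho|}\quad(\rho\le0),\qquad\kappa(\rho)=\frac\rho{1+\rho}\quad(0\le\rho\le1),$$
with $\kappa(-\infty)=1/3$.

**Theorem 4.** In a scaled market, the output $q$ of Algorithm 1 on any input $p$ satisfies
$$W_\rho(p)\le4n^{\kappa(\rho)}W_\rho(q)\quad\text{for all }\rho\in[-\infty,1]\text{ simultaneously}.$$
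For each fixed $\rho$ in this range, the price of envy-freeness for $W_\rho$ is $\Omega(n^{\kappa(\rho)})$, even in scaled additive markets.

*Proof.* Write $t_i=U_i(p)$ and $\pi=(\pi_1,\dots,\pi_n)$. Products and reciprocals of vectors are taken coordinatewise. We use Hölder's inequality in the form $\|yz\|_a\le\|y\|_b\|z\|_{b'}$ for positive exponents with $1/a=1/b+1/b'$. By (3), for $a>0$,
$$\|\pi\|_1\le2,\qquad\|\pi\|_{a+1}^{a+1}\le2\|c\|_a^a,\qquad\pi_0^{a+1}\le2n\|c\|_a^a.\tag{4}$$

*Upper bound for $\rho=-r<0$.* We may assume that all $t_i$ are positive. Let $B=\|1/t\|_r=1/W_\rho(p)$. Since $W_\rho(q)=1/(2\|c\|_r)$, it suffices to show that $\|c\|_r\le2Bn^{r/(3r+1)}$.

Define $a$ and $b$ by $1/a=1/r+1$ and $1/b=1/r+1/(a+1)$. From $c_i\le\pi_i/t_i$, Hölder's inequality, and (4), we obtain in turn
$$\|c\|_a\le2B,\qquad\|\pi\|_{a+1}\le2B^{r/(2r+1)},\qquad\|c\|_b\le2B^{(3r+1)/(2r+1)}.$$
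Since $b<r$ and $c_i\le\pi_0$, the last inequality of (4), with $b$ in place of $a$, gives
$$\|c\|_r^r\le\pi_0^{r-b}\|c\|_b^b\le(2n)^{\frac{r-b}{b+1}}\|c\|_b^{\frac{b(r+1)}{b+1}}.$$
With $D=r^2+3r+1$, we have $b=r(2r+1)/D$, $b+1=(3r+1)(r+1)/D$, and $r-b=r^2(r+1)/D$. Therefore
$$\|c\|_r\le(2n)^{\frac r{3r+1}}\|c\|_b^{\frac{2r+1}{3r+1}}\le2Bn^{\frac r{3r+1}}.$$

*Upper bound for $0<\rho\le1$.* Let $w=1/c$ and $\theta=1/(1+\rho)$. By (2), $t_i\le\min\{1,\pi_iw_i\}\le(\pi_iw_i)^\theta$ and $w_i\ge1/n$. Since $1/(\rho\theta)=1+1/\rho$,
$$\|t\|_\rho\le\|\pi w\|_{\rho\theta}^\theta\le(2\|w\|_\rho)^\theta\le2n^{1-\theta}\|w\|_\rho=4n^{\kappa(\rho)}W_\rho(q).$$
The upper bounds for $\rho=0$ and $\rho=-\infty$ follow by taking limits.

*Lower bound for $\rho=-r<0$.* Let $n$ be large and $L=\lfloor(n/4)^{r/(3r+1)}\rfloor$, so that $n=\Theta(L^{3+1/r})$. Take the tree market with $d=2$ and
$$m_1=\lceil L^{2+1/r}\rceil,\quad m_2=L,\quad h_1=L^{-1-1/r},\quad h_2=1/L.$$
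The tree has $m_1(L+1)\le4L^{3+1/r}\le n$ agents. The identity allocation satisfies $\sum_iU_i^{-r}\le m_1L^{r+1}+nL^r\le2nL^r$, so its welfare is $\Omega(1/L)$.

Under envy-freeness, Lemma 3 gives $A_2\le2/L$ and $A_1\le5L^{-2-1/r}$. By convexity, $\sum_iU_i^{-r}\ge m_1A_1^{-r}$. The welfare is thus at most $(n/m_1)^{1/r}A_1=O(L^{-2})$, and the ratio is $\Omega(L)$.

*Lower bound for $0<\rho\le1$.* We adapt the utilitarian example of Caragiannis et al. (2012). Let $k=\lceil n^{1/(1+\rho)}\rceil$, which is at most $n/2$ for large $n$. There are $k$ goods. Each of the first $k$ agents values only one good, a different one for each. The other agents value every good at $1/k$. Giving the first $k$ agents their goods attains $W_\rho^\rho=k/n$.

Under envy-freeness, nobody receives more goods in expectation than any of the last $n-k$ agents. Everyone therefore receives at most $k/(n-k)\le2k/n$ goods in expectation. Using $k^{1+\rho}\ge n$, we obtain
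$$W_\rho^\rho\le\frac kn\Bigl(\frac{2k}n\Bigr)^\rho+\Bigl(\frac2n\Bigr)^\rho\le\Bigl(\frac{2k}n\Bigr)^{1+\rho}.$$
The ratio is $\Omega(n/k)$, as required. The lower bound is trivial for $\rho=0$ and is Theorem 2 for $\rho=-\infty$. $\square$

### Unequal Scales

The next theorem interpolates between scaled markets and the single-good example in the Introduction.

**Theorem 5.** Let $R\ge1$. For markets with $\max_iu_i(E)\le R\min_iu_i(E)$, the egalitarian price of envy-freeness is $\Theta(\min\{Rn^{1/3},\sqrt{Rn},n\})$, with absolute constants. The lower bound holds for additive utilities.

*Proof.* We may assume $\min_iu_i(E)=1$, so that $\mathrm{OPT}\le1$. Apply Theorem 1 to a max-min stochastic allocation, using the scaled utilities $u_i/u_i(E)$ and $t=\mathrm{OPT}/R$. For $d\in\{1,2,3\}$, this gives
$$\mathrm{OPT}_{\rm EF}\ge\tfrac14(\mathrm{OPT}/R)^{(d-1)/2}n^{-1/d}\ge\frac{\mathrm{OPT}}{4R^{(d-1)/2}n^{1/d}}.$$

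For the lower bound, we may assume $n\ge8$ and $R\le n$. Let $L=\max\{n^{1/3},R\}$ and take
$$d=2,\quad m_1=\lfloor\sqrt{nL}/3\rfloor,\quad m_2=\lfloor\sqrt{n/L}\rfloor,\quad h_1=h_2=1/L.$$
Add an agent who values only the root good, at $1$. Before padding, there are at most $3m_1m_2\le n$ agents. Under envy-freeness, Lemma 3 and $L^3\ge n$ give $A_2\le3\sqrt{L/n}$ and $A_1\le12/\sqrt{nL}$. The agents at level $1$ do not envy the new agent, so she receives the root good with probability at most $2A_1$.

Now multiply the utilities of all agents other than the new one by $R$. Then $\mathrm{OPT}\ge R/L$, while $\mathrm{OPT}_{\rm EF}\le24/\sqrt{nL}$. The ratio is at least $R\sqrt{n/L}/24=\min\{Rn^{1/3},\sqrt{Rn}\}/24$. $\square$

### Approximate Envy-freeness

Tolerating a constant factor of envy does not change the order of the price. To keep a constant fraction of $\mathrm{OPT}$ in every scaled market, an envy factor of order $\sqrt n$ is necessary and sufficient.

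**Theorem 6.** Let $\gamma\ge1$. For scaled markets, the egalitarian price of $\gamma$-envy-freeness is $\Theta(\max\{1,(n/\gamma^2)^{1/3}\})$, with absolute constants. The lower bound holds for additive utilities.

*Proof.* For $\gamma<2$, the upper bound follows from Corollary 1. Let $\gamma\ge2$ and $g=\gamma-1\ge\gamma/2$. Run Algorithm 1 on a max-min stochastic allocation $p$, and put
$$t=\mathrm{OPT},\qquad\lambda=\min\{1,(g^2/(4n))^{1/3}\},\qquad P=\{i\in N:\pi_i>g/\lambda\}.$$
By (2) and (3), $\sum_{i\in N}\pi_i^2\le2\sum_ic_i\le4n/t$. Hence $|P|\lambda t\le4n\lambda^3/g^2\le1$.

Let $q'$ give $E$ to each member of $P$ with probability $\lambda t$, and allocate nothing otherwise. Let $q''$ draw $\mathbf X\sim p$ and independently let each agent $i$ keep $X_i$ with probability $\min\{1,g/\pi_i\}$. Every agent obtains at least $\lambda t$ under $q'$ or under $q''$. Thus $q^*=\frac12q+\frac14q'+\frac14q''$ satisfies
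$$U_i(q^*)\ge\tfrac14(1/c_i+\lambda t).$$
By Lemma 2 and (1), agent $i$ values the bundle of any agent under $q^*$ at no more than
$$\tfrac14(1/c_i+\lambda t+g/c_i)\le\gamma U_i(q^*)$$
in expectation. So $q^*$ is $\gamma$-envy-free and has ESW at least $\lambda t/4$.

For the lower bound, we may assume $n\ge8$ and $\gamma\le\sqrt n$. Let $L=\lfloor(\gamma n)^{1/3}\rfloor\in[2,\sqrt n]$. Take $d=2$, $m_1=\lfloor n/(2L)\rfloor$, $m_2=L$, and $h_1=h_2=1/L$. The tree has at most $n$ agents, and $\mathrm{OPT}\ge1/L$. Lemma 3 gives $A_1\le4L/n+4\gamma/L^2\le8\gamma/L^2$. The ratio is at least $L/(8\gamma)\ge(n/\gamma^2)^{1/3}/16$. $\square$

### Complete Allocations and Cake Cutting

Algorithm 1 may discard goods. With non-additive utilities, handing the leftovers to a random agent can create envy. An additional random swap prevents this.

**Corollary 3.** For scaled markets, the egalitarian price of envy-freeness remains $\Theta(n^{1/3})$ if every good must be allocated.

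*Proof.* By monotonicity, the requirement does not change $\mathrm{OPT}$, so Theorem 2 still applies. For the upper bound, draw $\mathbf X$ from an envy-free stochastic allocation and let $Z$ be the set of unallocated goods. Choose $k,l\in N$ independently and uniformly, add $Z$ to $X_k$, and swap the bundles of $k$ and $l$. Given $\mathbf X$, the resulting allocation $\mathbf Y$ satisfies
$$\mathbb E[u_i(Y_j)]=\Bigl(1-\frac2n\Bigr)u_i(X_j)+\frac1{n^2}\sum_{k\in N}\bigl(u_i(X_k)+u_i(X_k\cup Z)\bigr).$$
The sum does not depend on $j$, so envy-freeness is preserved. Every agent keeps at least a fraction $1-2/n+2/n^2\ge1/2$ of her expected utility. The claim now follows from Corollary 1. $\square$

In cake cutting, each agent has a nonatomic Borel probability measure on $[0,1]$. A division partitions the cake into pieces, which we allow to be finite unions of intervals. No lottery is involved.

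**Corollary 4.** For cake cutting with disconnected pieces, the egalitarian price of envy-freeness lies between $n^{1/3}/3-1$ and $4n^{1/3}$.

*Proof.* Regard the pieces $C_1,\dots,C_n$ of a division as goods in a scaled additive market, and apply Theorem 1 with $d=3$. Give each discarded good to a uniformly random agent, which preserves envy-freeness by additivity. Let $y_{ij}$ be the probability that agent $i$ now receives $C_j$.

For finitely many nonatomic probability measures on an interval and any $y\in[0,1]$, some finite union of intervals has measure $y$ under all of them (Stromquist and Woodall 1985). Applying this repeatedly, we cut each $C_j$ into $n$ parts such that everyone values the $i$th part at a fraction $y_{ij}$ of $C_j$. Giving these parts to the corresponding agents reproduces all expected values of the lottery, which proves the upper bound.

For the lower bound, represent the goods of Theorem 2 by disjoint intervals on which all densities are constant. Any division induces a stochastic allocation with the same values, by assigning each good according to the fractions of its interval. $\square$

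## Conclusion

We showed that, in scaled markets, the optimal values of MaxESW and the envy-free MaxESW differ by a factor of $\Theta(n^{1/3})$ in the worst case. The order is the same for additive and for arbitrary monotone utilities. One Fisher market on the bundles of a reference lottery gives the upper bound, and the same market gives tight orders for fixed power means, unequal scales, and approximate envy-freeness. We have not determined the leading constant of the egalitarian price, which our bounds place between $1/3$ and $4$.
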